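# Exact Limits of Stability for the Regularization Proximal Point Algorithm under Perturbations of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m$-accretive operator with a zero, in a nonzero uniformly smooth Banach space, is given through a sequence of $m$-accretive approximations. Their Hausdorff error levels are known only to form a sequence in $X$, an order ideal of $c_0$ containing a strictly positive sequence. We prove that some method always converges to a zero if and only if $X$ is meagre in $c_0$. The regularization proximal point algorithm achieves this with suitable parameters, fixed in advance, if and only if $X$ is not barrelled in the supremum norm. A natural example separates the two conditions. For step sizes bounded away from zero, $\ell^1$ is the largest permutation invariant $X$ for which this algorithm retains its usual limit.

**AMS Subject Classification:** 47H06; 47J25; 47J06; 46A45.

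**Keywords:** Accretive operators, regularization, stability, Baire category, barrelled spaces.

## 1 Introduction

Let $A$ be an $m$-accretive operator in a real Banach space $E$, with resolvents $J_r^A=(I+rA)^{-1}$, and suppose that the inclusion

$$0\in A(x)$$

has a nonempty solution set $S$. In Hilbert spaces, Rockafellar [14] proved that the proximal point algorithm converges weakly when its step sizes are bounded away from zero and its errors are summable. Xu [18] and Song and Yang [15] obtained strong convergence for the regularized scheme

$$x_{n+1}=J^A_{r_n}\big(t_nu+(1-t_n)x_n+e_n\big).\tag{1.1}$$

For a related scheme, Boikanyo and Moroşanu [5] admitted any errors tending to zero, with regularization parameters fitted to those errors. Perturbations of the operator itself are treated, for example, in [1, 2].

In 2012, Tuyen [17] considered $m$-accretive operators $A^n$ with $D(A^n)=D(A)$ and

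$$\mathcal H(A^n(x),A(x))\le g(\|x\|)h_n,\qquad x\in D(A).\tag{1.2}$$

Here $\mathcal H$ is the Hausdorff distance and $g\ge0$ is bounded on bounded sets. His algorithm is

$$z_{n+1}=J^{A^n}_{r_n}\big(t_nu+(1-t_n)z_n\big),\qquad t_n\in(0,1),\ r_n>0.\tag{1.3}$$

He worked in uniformly smooth spaces with a weakly sequentially continuous duality mapping. Under suitable conditions on the parameters, he showed that $\sum r_nh_n<\infty$ implies $z_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. In [17, Theorem 3.7] one may take $r_n=1$. A single choice of parameters then works for every $h\in\ell^1$, although no bound on any individual $h_n$ is known.

This contrasts with Bakushinskii's theorem [3] that an ill-posed problem cannot be regularized from one observation of unknown accuracy. Known ways around that theorem restrict the direction of the noise [11] or use independent repeated measurements [9]. In (1.2) the errors are deterministic and may point in any direction. We therefore ask how far the class $\ell^1$ can be enlarged, either by changing the parameters or by using a different method.

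We answer both questions in every nonzero uniformly smooth space, for every order ideal $X$ of $c_0$ that contains a strictly positive sequence.

* Some method converges for all $h\in X$ exactly when $X$ is **meagre** in $c_0$ (Theorem 3.2). The lower bound allows full knowledge of each $A^n$. The matching method evaluates one resolvent per step.
* Algorithm (1.3) converges for all $h\in X$, with some parameters fixed in advance, exactly when $X$ is **not barrelled** in the supremum norm. No other linear method does better (Theorem 3.6).
* If $\inf r_n>0$, as in [17], then $\ell^1$ is the largest permutation invariant space for which (1.3) can converge to $Q_Su$ (Theorem 3.7). Vanishing step sizes reach every $\ell^p$, $p<\infty$. The best worst-case residual on exact data, among $\ell^p$-stable linear methods, has order $n^{-1/p}$ (Theorem 3.8).

In particular, $c_0$ is the only Borel space $X$ for which every method fails. If $h_n\to0$ and $h$ is summable outside an unknown set of density zero, then every linear method fails but a nonlinear one succeeds. We are not aware of earlier characterizations of this kind.

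Several ideas are borrowed. Lemma 2.5 adapts to $c_0$ the description of meagre filters by finite blocks in Talagrand [16]. Lemma 2.6 is a gliding hump argument; see Bennett and Kalton [4] for the relation between barrelledness and summability. The selection rule in Theorem 3.2 uses Lepskii's principle [12]. A topological criterion for making a correct decision in the limit appears, in a statistical setting, in Dembo and Peres [6].

## 2 Preliminaries

Throughout, $E\ne\{0\}$ is a real uniformly smooth Banach space, $v\in E$ is a fixed unit vector, and $d(x,C)$ is the distance from $x$ to $C$. An operator $A$ is accretive if
$$\|x-y\|\le\|x-y+r(a-b)\|\qquad(r>0,\ a\in A(x),\ b\in A(y)).$$
It is $m$-accretive if, in addition, $I+rA$ is onto for all $r>0$. Its resolvents are then nonexpansive. If $T:E\to E$ is nonexpansive, then $I-T$ is $m$-accretive.

**Proposition 2.1.** [13] *If $A$ is $m$-accretive and $S=A^{-1}(0)\neq\emptyset$, then $J_r^Au\to Q_Su$ strongly as $r\to\infty$, for every $u\in E$.*

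The following estimate also underlies the stability proof in [17].

**Lemma 2.2.** *Under (1.2), $\|J_r^{A^n}y-J_r^Ay\|\le r\,h_n\,g(\|J_r^Ay\|)$ for all $y\in E$ and $r>0$.*

*Proof.* Write $y=x+ra$ with $x=J_r^Ay$ and $a\in A(x)$. For $b\in A^n(x)$ we have $x=J_r^{A^n}(x+rb)$, so $\|J_r^{A^n}y-x\|\le r\|a-b\|$. Take the infimum over $b$. □

Since $\|J_r^Au-s\|\le\|u-s\|$ for $s\in S$, the constant
$$G=\sup_{r>0}g(\|J_r^Au\|)$$
is finite.

**Lemma 2.3.** *The map $P(x)=x/\max\{1,\|x\|\}$ is $m$-accretive.*

*Proof.* Let $\|x\|\ge\|y\|$ and $r>0$. Then $rP(x)=\alpha x$ and $rP(y)=\beta y$, where $0<\alpha\le\beta$ and $\beta\|y\|\le\alpha\|x\|$. Hence
$$\begin{aligned}\|(1+\alpha)x-(1+\beta)y\|&\ge(1+\alpha)\|x-y\|-(\beta-\alpha)\|y\|\\&\ge\|x-y\|+\alpha\|x\|-\beta\|y\|\ge\|x-y\|.\end{aligned}$$
Moreover, $I+rP$ maps every ray from the origin onto itself. □

An *error space* is a linear subspace $X$ of $c_0$ that contains a strictly positive sequence and is an order ideal: $h\in X$ and $|h'|\le|h|$ imply $h'\in X$. Such a space contains the space $c_{00}$ of finitely supported sequences. It is *meagre* if it is covered by countably many closed nowhere dense subsets of $c_0$. It is *barrelled* if every sequence in $\ell^1=c_0^*$ that is pointwise bounded on $X$ is norm bounded.

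An *$X$-approximation* of $A$ is a sequence of $m$-accretive operators $A^n$, with domain $D(A)$, that satisfies (1.2) for some $0\le h\in X$ and some $g$ bounded on bounded sets.

A *method* is any sequence of maps
$$z_n=\Phi_n(u,A^0,\dots,A^{n-1})\in E.$$
No continuity or computability is assumed. A method is *$X$-stable* if $z_n\to Q_Su$ strongly for every $u$, every $m$-accretive $A$ with $S\neq\emptyset$, and every $X$-approximation of $A$. It is *weakly $X$-stable* if, for all these inputs, $z_n$ converges weakly to some point of $S$. *Exact data* means $A^n=A$ for all $n$.

A method is *linear* if its outputs have the form
$$z_n=u_n-\sum_{i<n}c_{ni}a_i,\qquad a_i\in R(A^i),\tag{2.1}$$
where the scalars $c_{ni}$ are fixed in advance and $u_n$ depends only on $u$. The elements $a_i$ of the ranges may be selected in any way. For such a method we put
$$L_n(h)=\sum_{i<n}c_{ni}h_i,\qquad \|L_n\|=\sum_{i<n}|c_{ni}|.$$
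This class includes explicit, implicit, relaxed and inertial schemes with prescribed coefficients and one evaluation per operator. We regard (1.3) as a method by taking $z_0=u$. It is linear, with
$$u_n=u,\qquad a_i\in A^i(z_{i+1}),\qquad c_{ni}=r_i\prod_{j=i+1}^{n-1}(1-t_j).\tag{2.2}$$

*Remark 2.4.* In [17] it is also assumed that $g(0)=0$. Our convergence results do not need this. Our counterexamples for arbitrary methods and for (1.3) use $g(s)=s$, so they satisfy it. Only the statements about general linear methods use $g\equiv1$.

A *block partition* is a sequence of integer intervals $I_k=[n_k,n_{k+1})$, $k\ge1$, where $0=n_1<n_2<\cdots$.

**Lemma 2.5.** *An error space $X$ is meagre if and only if there is a block partition such that every $h\in X$ satisfies*
$$\min_{n\in I_k}|h_n|\le 1/k\quad\text{for all large }k.\tag{2.3}$$

*Proof.* The set of $h\in c_0$ satisfying the inequality in (2.3) for all $k\ge m$ is closed. Its interior is empty, because replacing the terms of $h$ on $I_k$ by $2/k$ changes $h$ by $o(1)$ as $k\to\infty$. Thus (2.3) implies that $X$ is meagre.

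Conversely, let $X\subset\bigcup_kF_k$, where $F_1\subset F_2\subset\cdots$ are closed and nowhere dense. Fix a strictly positive $\omega\in X$. We construct integers $n_k$, numbers $\varepsilon_k>0$ and finite sets $\Sigma_k\subset c_{00}$, starting from $n_1=0$, $\varepsilon_1=1$ and $\Sigma_1=\{0\}$.

For each $\sigma\in\Sigma_k$, choose $\tau_k(\sigma)\in c_{00}$ with
$$\|\tau_k(\sigma)\|_\infty\le\varepsilon_k,\qquad \sigma+\tau_k(\sigma)\notin F_k.$$
Choose $n_{k+1}>n_k$ beyond the supports of all these $\tau_k(\sigma)$. Put $\Sigma_{k+1}=\Sigma_k\cup\{\sigma+\tau_k(\sigma):\sigma\in\Sigma_k\}$, and take $\varepsilon_{k+1}>0$ with
$$2\varepsilon_{k+1}<\min\Big\{\varepsilon_k,\ \min_{n<n_{k+1}}\omega_n,\ \min_{\sigma\in\Sigma_k}d(\sigma+\tau_k(\sigma),F_k)\Big\}.$$
Then $\varepsilon_k\le1/k$ and $\sum_{j>k}\varepsilon_j\le2\varepsilon_{k+1}$.

Suppose that $h\in X$ and that $K=\{k:\min_{I_k}|h_n|>1/k\}$ is infinite. Put $\sigma_1=0$. Let $\sigma_{k+1}=\sigma_k+\tau_k(\sigma_k)$ if $k\in K$, and $\sigma_{k+1}=\sigma_k$ otherwise. The limit $x=\lim\sigma_k$ exists in $c_0$, and $\|x-\sigma_{k+1}\|_\infty\le2\varepsilon_{k+1}$. Hence $x\notin F_k$ for all $k\in K$, and so $x\notin X$.

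On the other hand, for $n\in I_k$ we have $\sigma_k(n)=0$, and therefore $|\sigma_{k+1}(n)|\le|h_n|$. It follows that $|x|\le|h|+\omega$. Thus $x\in X$, a contradiction. □

**Lemma 2.6.** *If an error space $X$ is not barrelled, then there are a block partition and numbers $t_n$ such that*
$$0<t_n\le(k+1)^{-2}\ \ (n\in I_k),\qquad\sum_{n\in I_k}t_n=1,\qquad k\sum_{n\in I_k}t_n|h_n|\to0\ \ (h\in X).\tag{2.4}$$

*Proof.* Let $\{f^m\}\subset\ell^1$ be unbounded but pointwise bounded on $X$. Since $c_{00}\subset X$, each number $C(N)=\sup_m\sum_{n<N}|f^m_n|$ is finite. We can therefore choose successively indices $m_j$ and intervals $K_j=[N_j,N_{j+1})$, with $N_1=0$, such that
$$M_j:=\sum_{n\in K_j}|f_n^{m_j}|\ge j^2(1+C(N_j)),\qquad\sum_{n\ge N_{j+1}}|f_n^{m_j}|\le1.$$
Given $h\in X$, define $h'\in X$ by $h'_n=|h_n|\operatorname{sgn}f_n^{m_j}$ for $n\in K_j$. Then
$$\sum_{n\in K_j}|f_n^{m_j}||h_n|\le\sup_m|f^m(h')|+(1+C(N_j))\|h\|_\infty.$$
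Consequently, the positive weights
$$w_n=(1-j^{-2})\frac{|f_n^{m_j}|}{M_j}+\frac{j^{-2}}{|K_j|},\qquad n\in K_j,$$
satisfy $\sum_{K_j}w_n=1$ and $\sum_{K_j}w_n|h_n|=O(j^{-2})$ for each $h\in X$.

Group consecutive intervals $K_j$ so that the $k$-th group has $(k+1)^2$ members, and let $I_k$ be its union. Put $t_n=w_n/(k+1)^2$ on $I_k$. Since $K_j\subset I_k$ implies $j\ge k$, we obtain (2.4). □

## 3 Main results

We begin with arbitrary methods. The next lemma is the source of the lower bound.

**Lemma 3.1.** *Let $B,B_1,B_2,\dots$ be $m$-accretive operators with a common domain, such that $\mathcal H(B_k(x),B(x))\le\|x\|/k$. Fix sets $U_k\subset E$, a point $u$ and a method. Assume that $z_n\in U_k$ for all large $n$ whenever the $A^n$ belong to this family and eventually equal $B_k$.*

*If the error space $X$ is not meagre, then there are integers $m_1<m_2<\cdots$ and an $X$-approximation of $B$, with $g(s)=s$, for which*
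$$z_{m_{2k-1}}\in U_{2k-1}\quad\text{and}\quad z_{m_{2k}}\in U_{2k}\qquad\text{for infinitely many }k.$$

*Proof.* Put $m_0=0$. Given $m_{i-1}$, there are finitely many strings of length $m_{i-1}$ with terms in $\{B,B_1,\dots,B_{i-1}\}$. Continue each of them by $B_i,B_i,\dots$. Choose $m_i>m_{i-1}$ so large that $z_{m_i}\in U_i$ for all these inputs.

Apply Lemma 2.5 to the blocks $I_k=[m_{2k-2},m_{2k})$. There are $h\in X$ and an infinite set $K$ such that $|h_n|>1/k$ whenever $k\in K$ and $n\in I_k$. For $k\in K$ and $i\in\{2k-1,2k\}$, put $A^n=B_i$ for $m_{i-1}\le n<m_i$. Put $A^n=B$ for all other $n$.

Since $1/i\le1/k$, this is an $X$-approximation of $B$. The output $z_{m_i}$ depends only on the first $m_i$ operators, so $z_{m_i}\in U_i$ for each of these $i$. □

**Theorem 3.2.** *For an error space $X$, the following are equivalent:*

i) *$X$ is meagre in $c_0$;*

ii) *there is an $X$-stable method that evaluates one resolvent of each $A^n$ at one point;*

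iii) *there is a weakly $X$-stable method.*

*Proof.* Clearly ii) implies iii).

**iii) ⇒ i).** Take $f\in E^*$ with $\|f\|=f(v)=1$, and let $\pi$ be the projection of $\mathbb R$ onto $[2,3]$. For $|\theta|\le1$, the operator
$$A_\theta(x)=x-\pi(f(x)+\theta)\,v$$
is $m$-accretive. Its zero set is $\{3v\}$ if $\theta>0$, is $\{2v\}$ if $\theta<0$, and is the segment $[2v,3v]$ if $\theta=0$. All these operators agree on the unit ball, so
$$\|A_\theta(x)-A_{\theta'}(x)\|\le|\theta-\theta'|\,\|x\|.$$

Put $B=A_0$ and $B_k=A_{(-1)^k/k}$. Let $U_k=\{f>8/3\}$ for even $k$ and $U_k=\{f<7/3\}$ for odd $k$. Because $c_{00}\subset X$, a weakly $X$-stable method satisfies the hypothesis of Lemma 3.1. If $X$ were not meagre, $f(z_n)$ would diverge for some $X$-approximation of $B$, contrary to weak stability.

**i) ⇒ ii).** Take a block partition satisfying (2.3). Every $k\ge1$ can be written uniquely as
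$$k=k(m,r)=m(m-1)/2+r,\qquad1\le r\le m.$$
Stage $m$ of the method computes the finite sets
$$Y_{m,r}=\{J_r^{A^n}u:n\in I_{k(m,r)}\},\qquad r=1,\dots,m.$$
Let $y_{m,r}$ be the first computed element of $Y_{m,r}$.

For $1\le i\le m$, let $\rho(m,i)$ be the least $r\le m$ such that
$$d(y_{m,r},Y_{m,s})\le1/i\qquad\text{for }s=r,\dots,m,\tag{3.1}$$
and put $w_{m,i}=y_{m,\rho(m,i)}$. Let $l(m)$ be the largest $l\le m$ such that
$$\|w_{m,l}-w_{m,i}\|\le3/i\qquad\text{for }i=1,\dots,l.\tag{3.2}$$
These indices exist, since $r=m$ and $l=1$ qualify. The output is $u$ until stage 1 is complete. Afterwards it is $w_{m,l(m)}$, where $m$ is the last completed stage.

Consider an $X$-approximation of $A$, and put $x_r=J_r^Au$ and $x^*=Q_Su$. By Lemma 2.2, $\|J_r^{A^n}u-x_r\|\le Grh_n$. Since $h_n\to0$,
$$\lim_{m\to\infty}\ \max_{y\in Y_{m,r}}\|y-x_r\|=0\qquad\text{for each fixed }r.\tag{3.3}$$
By (2.3), for all large $m$,
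$$d(x_s,Y_{m,s})\le\frac{Gs}{k(m,s)}\le\frac{2G}{m+1}\qquad\text{for }s=1,\dots,m.\tag{3.4}$$

Fix $i$. By Proposition 2.1, there is a positive integer $N$ with $\|x_N-x_s\|\le1/(2i)$ for all $s\ge N$. By (3.3) and (3.4), the index $r=N$ satisfies (3.1) for all large $m$. Thus $\rho(m,i)\le N$ for all large $m$.

For each fixed integer $s\ge N$, we therefore have $d(w_{m,i},Y_{m,s})\le1/i$ for all large $m$. Now (3.3) gives $\limsup_m\|w_{m,i}-x_s\|\le1/i$. Letting $s\to\infty$, we get
$$\limsup_{m\to\infty}\|w_{m,i}-x^*\|\le1/i.\tag{3.5}$$

Finally, fix $l$. By (3.5), it satisfies (3.2) for all large $m$. For these $m$ we have $l(m)\ge l$, and hence $\|w_{m,l(m)}-w_{m,l}\|\le3/l$. Therefore $\limsup_m\|w_{m,l(m)}-x^*\|\le4/l$. Since $l$ is arbitrary, the outputs converge to $x^*$. □

*Remark 3.3.* Randomization does not help. Suppose that a randomized method converges weakly to a zero almost surely on each fixed $X$-approximation. For the operators $A_\theta$, choose $m_i$ in Lemma 3.1 so that $z_{m_i}\notin U_i$ has probability at most $2^{-i}$ for each of the finitely many inputs. If $X$ is not meagre, the Borel–Cantelli lemma gives a deterministic input on which the method diverges almost surely.

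*Remark 3.4.* In infinite dimensions, uniqueness of the zero need not help either. In $\ell^2$, let $B(x)_i=x_i/i-1/i^2$ for $i\ge1$. Obtain $B_k$ by replacing the $k$-th coordinate of $B(x)$ with $x_k/k^3-1/k^2$. Each of these affine maximal monotone operators has exactly one zero, and the zero of $B_k$ has $k$-th coordinate $k$. Apply Lemma 3.1 with $U_k=\{x:x_k>k-1\}$. If $X$ is not meagre, any method that converges weakly to the zero on eventually exact data from this family has **unbounded** outputs on some $X$-approximation of $B$.

We now turn to algorithm (1.3).

**Lemma 3.5.**

i) *Let $\{I_k\}$ be a block partition. Suppose that $\sum_{I_k}t_n=1$ and $r_n=\lambda_kt_n$ on $I_k$, where $\lambda_k\to\infty$. If $S\neq\emptyset$, (1.2) holds and $\delta_k:=\sum_{I_k}r_nh_n\to0$, then (1.3) converges strongly to $Q_Su$ from every $z_0$.*

ii) *Let $X$ be an error space. If (1.3) converges to $Q_Su$ for all $u$ and all $X$-approximations with $g(s)=s$, then $L_n(h)\to0$ for every $h\in X$, and $\sup_n\|L_n\|=\infty$.*

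*Proof.* i) Put $y_k=J^A_{\lambda_k}u$. Since $(u-y_k)/\lambda_k\in A(y_k)$, we have $y_k=J^A_{r_n}(t_nu+(1-t_n)y_k)$ for $n\in I_k$. Lemma 2.2 and nonexpansiveness give
$$\|z_{n+1}-y_k\|\le(1-t_n)\|z_n-y_k\|+Gr_nh_n,\qquad n\in I_k.$$
Thus $d_k=\|z_{n_k}-y_k\|$ satisfies
$$d_{k+1}\le e^{-1}d_k+G\delta_k+\|y_{k+1}-y_k\|.$$
Since $y_k\to Q_Su$, it follows that $d_k\to0$. The assertion follows from $\|z_n-y_k\|\le d_k+G\delta_k$ for $n\in I_k$.

ii) Take $u\ne0$ and $A^n=h_nI$ with $h_n\ge0$. Then $z_n=\zeta_nu$ with $\zeta_n>0$, and (2.2) gives
$$1-\zeta_n=\sum_{i<n}c_{ni}h_i\zeta_{i+1}.\tag{3.6}$$
If $h\in X$, these operators approximate $A=0$. Hence $\zeta_n\to1$ and $\inf\zeta_n>0$, so (3.6) yields $L_n(h)\to0$. By linearity this holds for all $h\in X$.

If $h\equiv1$, we have exact data for $A=I$, so $\zeta_n\to0$. By (3.6), the values of $L_n$ at $(\zeta_{i+1})_i\in c_0$ tend to $1$. But $X$ is dense in $c_0$, so a bounded sequence $\{L_n\}$ would tend to zero on all of $c_0$. □

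**Theorem 3.6.** *For an error space $X$, the following are equivalent:*

i) *$X$ is not barrelled;*

ii) *algorithm (1.3) is $X$-stable for some $\{t_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$;*

iii) *some linear method is weakly $X$-stable.*

*In ii) one can arrange $t_n\to0$, $\sum t_n=\infty$ and $r_n\to0$. If $X$ is barrelled, then $X$-stability of (1.3) fails already for $g(s)=s$, whatever the parameters.*

*Proof.* Given i), take $t_n$ from Lemma 2.6 and put $r_n=kt_n$ on $I_k$. Lemma 3.5 i) gives ii), with the stated properties. Clearly ii) implies iii). The last assertion follows from Lemma 3.5 ii).

Suppose that iii) holds and that $X$ is barrelled. Fix $u$. Exact data for $A=0$ show that $u_n$ in (2.1) converges weakly, say to $\bar u$. For $h\in X$, the constant operators $A^n(x)=h_nv$ form an $X$-approximation of $0$. They produce $z_n=u_n-L_n(h)v$, so $\{L_n(h)\}$ is bounded. Hence $M=\sup_n\|L_n\|<\infty$.

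Choose $\theta>0$ with $\theta M<1$, and use exact data for $A(x)=\theta P(x-\bar u-v)$. By Lemma 2.3 this operator is $m$-accretive. Its only zero is $\bar u+v$, so $z_n-u_n\rightharpoonup v$. However, (2.1) gives $\|z_n-u_n\|\le\theta M<1$, a contradiction. □

The next theorem shows in what sense the summability condition in [17, Theorem 3.7] is optimal.

**Theorem 3.7.** *Let $X$ be an error space that is invariant under permutations of the coordinates. Algorithm (1.3) is $X$-stable for some parameters with $\inf r_n>0$ if and only if $X\subset\ell^1$.*

*Proof.* For sufficiency, apply Lemma 3.5 i) with $|I_k|=2^k$, $t_n=2^{-k}$ on $I_k$, and $r_n=1$.

Conversely, suppose that (1.3) is $X$-stable, that $r_n\ge r>0$, and that some $h\in X$ is not summable. The restriction of $|h|$ to the even or to the odd indices is not summable. Let $b_1,b_2,\dots$ be its nonzero terms. Placing the $b_j$ at distinct positions, with zeros at all the infinitely many remaining positions, always gives an element $h'\in X$. By Lemma 3.5 ii), $L_n(h')\to0$ for every such placement.

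First, $\bar r=\sup r_n$ is finite. Otherwise we could place each $b_j$ at an index $n$ with $r_nb_j\ge1$, which would give $L_{n+1}(h')\ge1$ infinitely often.

Next, for each $N\ge1$ there are arbitrarily large $m$ such that
$$\prod_{j=m}^{m+N-1}(1-t_j)\ge\tfrac12.\tag{3.7}$$
Indeed, if this failed for all $m\ge m_0$, then $c_{ni}\le\bar r\,2^{-\lfloor(n-1-i)/N\rfloor}$ for $i\ge m_0$. This would give $\|L_n\|\le\bar r(m_0+2N)$, contrary to Lemma 3.5 ii).

Cut $\{b_j\}$ into consecutive finite strings, each with sum at least $1$. Place each string in an interval $[m,m+N)$ of its own length that satisfies (3.7), leaving gaps between the intervals. Then $L_{m+N}(h')\ge r/2$ for each of these intervals, a contradiction. □

Larger spaces can be reached with vanishing step sizes. For $\ell^p$ we determine the resulting loss of speed.

**Theorem 3.8.** *Let $1\le p<\infty$.*

i) *Take $|I_k|=2^k$, and put $t_n=2^{-k}$ and $r_n=2^{-k(1-1/p)}$ on $I_k$. Then (1.3) is $\ell^p$-stable. On exact data, with $z_0=u$,*
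$$d(0,A(z_n))\le36\,d(u,S)\,n^{-1/p},\qquad n\ge1.$$

ii) *For every $\ell^p$-stable linear method and every $u$, there is $c>0$ with the following property. For each large $n$, there is a single-valued $m$-accretive $A$ with $d(u,S)=1$ such that $\|A(z_n)\|\ge cn^{-1/p}$ on exact data.*

*Proof.* i) Hölder's inequality gives $\sum_{I_k}r_nh_n\le(\sum_{I_k}h_n^p)^{1/p}\to0$. Stability follows from Lemma 3.5 i).

For exact data put $D=d(u,S)$. By induction, $\|z_n-s\|\le\|u-s\|$ for all $s\in S$, so $\|z_n-u\|\le2D$. With $a_n\in A(z_{n+1})$ as in (2.2), put
$$\mu_n=t_n/r_n,\qquad b_n=a_n+\mu_n(z_{n+1}-u).$$
Then $r_nb_n=(1-t_n)(z_n-z_{n+1})$, and in particular $\|b_0\|\le2D$. For $n\ge1$, accretivity gives
$$\|z_{n+1}-z_n\|\le\|z_{n+1}-z_n+r_n(a_n-a_{n-1})\|=r_n\|a_{n-1}+\mu_n(z_n-u)\|.$$
Therefore
$$\|b_n\|\le(1-t_n)\big(\|b_{n-1}\|+2D|\mu_n-\mu_{n-1}|\big).\tag{3.8}$$

Let $\gamma_k$ be the value of $2^{k/p}\|b_n\|$ at the last index of $I_k$. Since $\mu_n=2^{-k/p}$ on $I_k$, (3.8) yields $\gamma_1\le4D$ and $\gamma_k\le(2/e)(\gamma_{k-1}+2D)$. Thus $\gamma_k\le6D$ for all $k$.

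Using (3.8) again, we get $\|b_n\|\le16D\,2^{-k/p}$ and hence $\|a_n\|\le18D\,2^{-k/p}$ on $I_k$. The estimate follows because $n+1\le2^{k+1}$ there.

ii) The constant operators in the proof of Theorem 3.6 show that $u_n\to u$ and that $\{L_n\}$ is pointwise bounded on $\ell^p$. The uniform boundedness principle in $\ell^p$ gives $M>0$ with $|L_n(h)|\le M\|h\|_p$. Hence $\sum_{i<n}|c_{ni}|\le Mn^{1/p}$.

Let $n\ge1$ be so large that $\|u_n-u\|\le1/4$. Take $A(x)=\theta P(x-u-v)$ with $\theta=1/(4Mn^{1/p})$. By (2.1), $\|z_n-u\|\le1/2$, and so $\|A(z_n)\|\ge\theta/2$. □

We conclude by applying the two criteria.

**Corollary 3.9.** *No method is weakly $c_0$-stable. For every other error space $X$ that is a Borel subset of $c_0$, there is an $X$-stable method.*

*Proof.* By Baire's theorem, $c_0$ is not meagre. By the Pettis theorem [10, Theorem 9.9], if a Borel set $X\subset c_0$ is not meagre, then $X-X$ contains a neighbourhood of zero. For a linear subspace this forces $X=c_0$. Apply Theorem 3.2. □

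*Remark 3.10.* The Borel assumption cannot simply be omitted. For a free ultrafilter $\mathcal U$, let $X$ consist of all $h\in c_0$ such that $2^nh_n$ is bounded on some member of $\mathcal U$. This is an error space different from $c_0$. For any block partition, the union of the even blocks or of the odd blocks lies outside $\mathcal U$. The sequence equal to $2/k$ on those blocks $I_k$, and to zero elsewhere, lies in $X$ and violates (2.3).

**Corollary 3.11.** *Let $X\neq c_0$ be an error space that is a Banach lattice under some norm $\|\cdot\|_X$ and the coordinatewise order. Then (1.3) is $X$-stable for suitable parameters.*

*Proof.* Let $\chi_N$ be the indicator of $[0,N)$. If $\|\chi_N\|_X$ were bounded, the truncations $h\chi_N$ of every $h\in c_0$ would be Cauchy for $\|\cdot\|_X$. Since the coordinates are continuous in this norm, we would get $X=c_0$.

Choose $\varphi_N$ of norm one in $(X,\|\cdot\|_X)^*$ with $\varphi_N(\chi_N)=\|\chi_N\|_X$. The functionals $h\mapsto\varphi_N(h\chi_N)$ are pointwise bounded on $X$ and unbounded in $\ell^1$. Apply Theorem 3.6. □

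Thus, for Banach lattices of errors, (1.3) succeeds whenever any method does. The last corollary shows that this is false in general. The use of sets of density zero to produce barrelled subspaces is known; see [7, 8].

**Corollary 3.12.** *Let $X$ consist of all $h\in c_0$ such that $\sum_{n\notin Z}|h_n|<\infty$ for some set $Z$ of asymptotic density zero. There is an $X$-stable method, but no linear method is weakly $X$-stable.*

*Proof.* Clearly $X$ is an error space. Take blocks with $|I_k|=2^k$. For $h\in X$ and large $k$, at least half of $I_k$ lies outside $Z$, so $\min_{I_k}|h_n|=O(2^{-k})$. Lemma 2.5 and Theorem 3.2 give an $X$-stable method.

Suppose that $X$ is not barrelled, and now take $I_k$ and $t_n$ from Lemma 2.6. Put $q_k=\lceil\sqrt k\,\rceil$. Some residue class modulo $q_k$ meets $I_k$ in a set $Z_k$ with $\sum_{Z_k}t_n\ge1/q_k$. Every initial segment $J$ of $I_k$ contains at most $|J|/q_k+1$ points of $Z_k$. Since $q_k\to\infty$ and $|I_k|\to\infty$, the set $\bigcup_kZ_k$ has density zero.

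Put $h_n=1/q_k$ on $Z_k$ and $h_n=0$ elsewhere. Then $h\in X$, but
$$k\sum_{n\in I_k}t_nh_n\ge k/q_k^2\ge1/4,$$
contrary to (2.4). Hence $X$ is barrelled, and Theorem 3.6 applies. □

## References

[1] Y. Alber and I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer (2006).

[2] P. Alexandre, V. H. Nguyen and P. Tossings, The perturbed generalized proximal point algorithm, *RAIRO Modél. Math. Anal. Numér.* **32** (1998), 223-253.

[3] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* **24**, n. 4 (1984), 181-182.

[4] G. Bennett and N. J. Kalton, Inclusion theorems for $K$-spaces, *Canad. J. Math.* **25** (1973), 511-524.

[5] O. A. Boikanyo and G. Moroşanu, A proximal point algorithm converging strongly for general errors, *Optim. Lett.* **4** (2010), 635-641.

[6] A. Dembo and Y. Peres, A topological criterion for hypothesis testing, *Ann. Statist.* **22** (1994), 106-117.

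[7] L. Drewnowski, M. Florencio and P. J. Paúl, Barrelled subspaces of spaces with subseries decompositions or Boolean rings of projections, *Glasgow Math. J.* **36** (1994), 57-69.

[8] L. Drewnowski and P. J. Paúl, The Nikodým property for ideals of sets defined by matrix summability methods, *Rev. R. Acad. Cienc. Exactas Fís. Nat.* **94** (2000), 485-503.

[9] B. Harrach, T. Jahn and R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, *Numer. Math.* **145** (2020), 581-603.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer (1995).

[11] S. Kindermann and A. Neubauer, On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization, *Inverse Probl. Imaging* **2** (2008), 291-299.

[12] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35** (1990), 454-466.

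[13] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* **75** (1980), 287-292.

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877-898.

[15] Y. Song and C. Yang, A note on a paper "A regularization method for the proximal point algorithm", *J. Glob. Optim.* **43** (2009), 171-174.

[16] M. Talagrand, Compacts de fonctions mesurables et filtres non mesurables, *Studia Math.* **67** (1980), 13-43.

[17] T. M. Tuyen, A regularization proximal point algorithm for zeros of accretive operators in Banach spaces, *Afr. Diaspora J. Math.* **13**, n. 2 (2012), 62-73.

[18] H.-K. Xu, A regularization method for the proximal point algorithm, *J. Glob. Optim.* **36** (2006), 115-125.
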